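# Jointly Trained Label Embeddings: Sharp Excess Risk Bounds without Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers with many classes usually represent the $C$ labels by vectors of dimension $n\ll C$ and learn these vectors together with the model. Existing excess risk bounds require the vectors to have low coherence, which training does not guarantee. We remove this requirement for the softmax loss. With label vectors in the unit ball and a ridge penalty of weight $1/n$ on the model output, every local minimum of the population objective has excess classification risk at most $5\sqrt{I/n}$. Here $I\le\log C$ is the mutual information between features and labels. The bound holds for every distribution and is sharp up to a constant. It also holds for every grouping of the labels, which a fixed embedding cannot guarantee unless $n\ge C-1$. Without the penalty, the conclusion fails even at global optima. In infinitely many dimensions there are nearly noiseless problems with bounded label entropy on which every near-minimizer of the cross-entropy has excess risk at least $1/3$.

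## 1 Introduction

A multiclass classifier assigns one of $C$ labels to each feature vector. When $C$ is large, a standard design maps the feature vector into $\mathbb R^n$, with $n\ll C$, and compares the result with one vector per label. The output layers of language models and of many extreme classifiers have this form.

Zhang and Scott (2025) quantified the cost of this reduction for regression onto the label vectors. Their irreducible error is governed by the *coherence* of the embedding, the largest absolute inner product between distinct label vectors. For random vectors it is $O(\sqrt{\log C/n})$. Their bound applies to a learned embedding if that embedding happens to have low coherence. Training need not produce one, since similar labels can receive similar or identical vectors. This leaves a basic question unanswered: does joint training in low dimension yield a nearly Bayes-optimal classifier?

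We show that for the softmax loss the answer depends on regularization.

* **With a ridge penalty, it does.** Every local minimum estimates the conditional expectation of every function of the label with values in $[-1,1]$ to mean squared error $12I/n$ (Theorem 5). The excess classification risk is therefore $O(\sqrt{I/n})$. Approximate global minimizers obey a similar bound, and the rates are sharp (Theorem 7).
* **Without the penalty, it need not.** Every interval $[k,3k)$ with $k\ge2$ contains a dimension in which optimal training fails badly on a problem with $I\le21$ and Bayes risk at most $0.01$ (Theorem 8).

The positive result rests on a random perturbation that corrects the residual without using an extra dimension. The negative result rests on a structure that a softmax model can fit completely in some dimension and hardly at all in one dimension less. We obtain that structure from the multidimensional Szemerédi theorem.

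## 2 Related work

### 2.1 Low-dimensional output layers

**Label embedding.** Hsu et al. (2009) embed labels with compressed sensing matrices, and Weston et al. (2010) learn the embedding with the model. Saunshi et al. (2021) show that softmax features solve tasks that lie in the span of the embedding. Theorem 5 needs no span condition.

**The softmax bottleneck.** Yang et al. (2018) observed that a low-dimensional softmax cannot represent general conditional distributions. Godey and Artzi (2026) note that two dimensions can nevertheless represent the most likely label. Zucchet et al. (2026) identify $2k$ as the dimension needed to represent all uniform distributions on $k$ labels. These results describe what a model can represent, whereas we study the models that the loss selects.

**Optimization landscapes.** Zhu et al. (2021) prove that the regularized cross-entropy has a benign landscape for balanced deterministic labels when $n>C$. Jiang et al. (2024) describe optimal embeddings of deterministic labels when $n<C$. Our perturbation is related to the argument of Mei et al. (2017), who average over random directions to compare local optima of rank-constrained semidefinite programs with the full-rank optimum. We bound the residual directly and make no such comparison.

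### 2.2 Excess risk bounds

Exact consistency of a convex surrogate requires $C-1$ dimensions (Ramaswamy and Agarwal, 2016). Nueve et al. (2024) and Zhang and Scott (2025) analyze fixed embeddings below this threshold.

Błasiok et al. (2024) show that loss minimizers are multicalibrated at all but a few model sizes, because a large residual can be corrected by a slightly larger model. They exhibit exceptional sizes for juntas, and avoid exceptions by letting the learner choose the size. Theorem 9(a) adapts their argument. In contrast, Theorem 5 holds at each prescribed dimension and at local minima, and Theorem 8 shows that softmax models have severe exceptional dimensions.

## 3 Label embedding by joint training

Let $(X,Y)\sim P$ take values in $\mathcal X\times[C]$, and let $\eta_y(x)=P(Y=y\mid X=x)$. Logarithms are natural, and
$$I=H(Y)-H(Y\mid X)\le\log C .$$
We state the problem in Section 3.1, introduce our error measure in Section 3.2, and describe an algorithm in Section 3.3. The main bounds follow in Sections 3.4 and 3.5. All proofs are in the appendix.

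### 3.1 Problem statement

A *model of dimension $n$* is a triple $\Theta=(f,G,b)$. The function $f:\mathcal X\to\mathbb R^n$ is measurable and square integrable, the matrix $G\in\mathbb R^{n\times C}$ has columns with $\|g_y\|\le1$, and $b\in\mathbb R^C$. Its logits and probabilities are
$$z_y(x)=\langle f(x),g_y\rangle+b_y,\qquad q(x)=\operatorname{softmax}(z(x)).$$
The model predicts the label with the largest logit, breaking ties in a fixed order. We write $\mathcal R(\Theta)$ for its 0-1 risk and $\mathcal R^*$ for the Bayes risk.

For $\mu\ge0$, the training objective and the excess surrogate risk are
$$\mathcal L_\mu(\Theta)=\mathbb E[-\log q_Y(X)]+\frac\mu2\,\mathbb E\|f(X)\|^2,\qquad \Delta_\mu(\Theta)=\mathcal L_\mu(\Theta)-\inf_{\Theta'}\mathcal L_\mu(\Theta').$$
The infimum is over models of the **same dimension** $n$. Local minima are defined using the $L^2$ distance on $f$ and the Euclidean distance on $(G,b)$.

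### 3.2 Residual error

**Definition 1.** The *residual* of a model is $r(x)=\eta(x)-q(x)$. Its *residual error* is
$$\mathcal E(\Theta)=\max_{a\in[-1,1]^C}\mathbb E\langle a,r(X)\rangle^2 .$$

Thus $\mathcal E$ is the worst mean squared error with which the model estimates $\mathbb E[a_Y\mid X]$. It controls many decision problems at once.

**Proposition 2.** *The following hold for every model.*

*(a) $\mathcal R(\Theta)-\mathcal R^*\le\sqrt{2\mathcal E(\Theta)}$. More generally, for any partition of the labels into groups, choosing the group of largest $q$-mass predicts the group of $Y$ with excess risk at most $\sqrt{2\mathcal E(\Theta)}$.*

*(b) Suppose action $t$ has cost $\langle u_t,v_y\rangle$ on label $y$, for Hilbert space vectors with $\|u_t\|\le\gamma$ and $\|v_y\|\le1$. An action that is optimal under $q$ has expected excess cost at most $\gamma\sqrt{2\pi\mathcal E(\Theta)}$.*

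Part (a) covers, for example, every level of a taxonomy, even one that was unknown during training. An embedding fixed in advance cannot provide this guarantee.

**Proposition 3.** *Fix any $G$ with $n\le C-2$. There is a distribution with $I=\log2$ and a partition into two equally likely groups such that $X$ determines the group of $Y$, but $G\eta(X)$ is constant. Consequently the optimal $f$ is constant, both for squared loss regression onto $g_Y$ and for $\mathcal L_\mu$ with any $\mu>0$ and any $b$.*

### 3.3 Learning algorithms

The objective is convex in $(f,b)$ for fixed $G$, but it is not jointly convex. Our main theorem does not depend on the optimizer. Its proof also gives the following procedure. Here $\Pi_y$ denotes the orthogonal projection onto a linear hyperplane orthogonal to $g_y$.

> **Meta-Algorithm 1.** Start from any $G$ and repeat $n$ times:
> 1. Minimize $\mathcal L_{1/n}$ over $(f,b)$, and record the resulting model $\Theta$.
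> 2. Find $a\in[-1,1]^C$ with $\mathbb E\langle a,r\rangle^2\ge\mathcal E(\Theta)/2$.
> 3. Draw $\xi$ uniformly from $\{\pm n^{-1/2}\}^n$. With $\theta=\sqrt{2/n}$, replace each $g_y$ by $(g_y+\theta a_y\Pi_y\xi)/\sqrt{1+\theta^2}$.
>
> Return one of the recorded models uniformly at random.

Step 1 is a convex problem, and we assume that its minimum is attained. Step 2 can be carried out by semidefinite rounding (Nesterov, 1998).

**Proposition 4.** *For $n\ge10$, the returned model has expected residual error at most $72I/n$.*

### 3.4 Excess risk bound

**Theorem 5.** *Let $n\ge10$, and let $C$ and $P$ be arbitrary.*

*(a) Every model of dimension $n$ satisfies*
$$\mathcal E(\Theta)\le\frac{54I}{n}+15\Delta_{1/n}(\Theta),\qquad \mathcal R(\Theta)-\mathcal R^*\le11\sqrt{\frac In}+6\sqrt{\Delta_{1/n}(\Theta)}.$$

*(b) Every local minimum of $\mathcal L_{1/n}$ satisfies*
$$\mathcal E(\Theta)\le\frac{12I}{n},\qquad \mathcal R(\Theta)-\mathcal R^*\le5\sqrt{\frac In}.$$

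Nothing is assumed about the rank, size or sparsity of the true logits. Dimension $O(I/\varepsilon^2)$ suffices for excess risk $\varepsilon$. Since $I\le\log C$, joint training attains the rate that the coherence bound gives for random embeddings. When the label entropy is bounded, the required dimension does not grow with $C$.

### 3.5 Improvement under low noise

Following Zhang and Scott (2025), let $d(x)$ be the gap between the two largest distinct entries of $\eta(x)$. We set $d(x)=1$ if all entries are equal.

**Corollary 6.** *If $d(X)\ge c>0$ almost surely, then $\mathcal R(\Theta)-\mathcal R^*\le2\mathcal E(\Theta)/c$. In particular, for $n\ge10$, every local minimum of $\mathcal L_{1/n}$ has excess risk at most $24I/(cn)$.*

## 4 Lower bounds

### 4.1 Sharpness of the rate

**Theorem 7.** *Let $n\ge10$ and $0<\rho\le1/2$. There are two distributions, each with $n\rho^2/4\le I\le n\rho^2$, with the following properties.*

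*(a) Under the first, $\mathcal L_{1/n}$ has a local minimum with excess risk at least $\frac1{16}\sqrt{I/n}$.*

*(b) Under the second, $\mathcal L_{1/n}$ has a global minimum, and every global minimum has $\mathcal E\ge I/(9n)$.*

### 4.2 Training without the penalty

With unlimited data, one might expect the penalty to contribute only bias. The next theorem shows otherwise. When $\mu=0$ the constraint on $G$ can be met by rescaling, so $\mathcal L_0$ is the ordinary cross-entropy of a softmax layer.

**Theorem 8.** *For every $k\ge2$ there are a dimension $n\in[k,3k-1]$ and a finitely supported distribution with*
$$H(Y)\le21\qquad\text{and}\qquad\max_y\eta_y(x)\ge0.99\ \text{ for all }x,$$
*such that every model of dimension $n$ with $\Delta_0(\Theta)\le1/4$ has $\mathcal R(\Theta)-\mathcal R^*\ge1/3$.*

On the same distribution and in the same dimension, Corollary 6 bounds the excess risk of every local minimum of $\mathcal L_{1/n}$ by $515/n$.

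For any one distribution such dimensions are rare, and the typical rate is again a square root.

**Theorem 9.** *(a) For every distribution and every $N\ge1$, at least half of the dimensions $n\in[N]$ have the property that all their models satisfy $\mathcal E\le4I/N+2\Delta_0$.*

*(b) Let $n\ge6$ be even, $C\ge(25n)^6$, and $\varepsilon=\min\{1/10,\sqrt{\log C/(8n)}\}$. There is a distribution on $C$ labels under which every model of dimension $n$ with $\Delta_0\le\varepsilon^2/2$ has excess risk at least $\varepsilon/10$.*

## 5 Conclusion and future work

A jointly trained softmax embedding does not need low coherence. With a penalty determined by the dimension alone, the worst-case excess risk of its local minima is of order $\sqrt{I/n}$. Without the penalty, no bound that depends only on $H(Y)$ and $n$ can tend to zero as $n$ grows.

It remains open whether the failure in Theorem 8 can occur with $\log C=o(n)$. Extending Theorem 5 to restricted function classes is another natural direction.

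## 6 Limitations

Our results concern population risks and unrestricted measurable $f$. They do not give sample complexity bounds or describe local minima in the weights of a particular network. Corollary 6 leaves an error of order $I/(cn)$, whereas a sufficiently incoherent fixed embedding is lossless for the 0-1 loss under the same noise condition. The proof of Theorem 8 needs an extremely large number of rare labels, and it does not identify $n$ within its interval.

## Appendix A: Proofs

We repeatedly use one identity. Replacing the logits $z$ at a point by $z+D$ changes the conditional cross-entropy by
$$-\langle r,D\rangle+\psi(D),\qquad \psi(D)=\log\sum_yq_ye^{D_y}-\langle q,D\rangle=\mathrm{KL}\big(q\,\|\operatorname{softmax}(z+D)\big).\tag{1}$$
The function $\psi$ is convex, and Hoeffding's lemma gives $\psi(D)\le\frac12\|D\|_\infty^2$.

### A.1 Proofs of Propositions 2 and 3 and Corollary 6

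*Proof of Proposition 2.* (a) Let $\bar r(x)$ be the vector of group sums of $r(x)$. Suppose the predicted group is $j$ and an optimal group is $j^*$. The conditional excess risk $e(x)$ satisfies
$$e(x)\le\bar r_{j^*}-\bar r_j\le\sqrt2\,\|\bar r(x)\|.$$
Let $a$ assign an independent random sign to each group. Averaging over $a$ gives $\mathbb E\|\bar r\|^2\le\mathcal E$. Hence
$$\mathbb E\,e(X)^2\le2\mathcal E,\tag{2}$$
and Jensen's inequality proves (a).

(b) The conditional excess cost is at most $2\gamma\|\sum_yr_yv_y\|$. For a positive semidefinite matrix $A$ and vectors with $\|v_y\|\le1$, Nesterov (1998) proves
$$\sum_{y,y'}A_{yy'}\langle v_y,v_{y'}\rangle\le\frac\pi2\max_{a\in\{\pm1\}^C}a^\top Aa .$$
Apply this to $A=\mathbb E[rr^\top]$ and use Jensen's inequality. ∎

*Proof of Proposition 3.* By Radon's theorem there are probability vectors $p,p'$ with disjoint supports and $Gp=Gp'$. Let $X$ be uniform on two points with these posteriors, and partition the labels into the support of $p$ and its complement. Both conditional objectives are strongly convex in $f(x)$. Up to an additive constant, both depend on $\eta(x)$ only through $G\eta(x)$. Their minimizers are therefore constant in $x$. ∎

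*Proof of Corollary 6.* For the partition into singletons, $e(x)$ is either zero or at least $c$. Thus $e\le e^2/c$. Apply (2) and Theorem 5(b). ∎

### A.2 Proof of the main theorem

Fix a model and a vector $a\in[-1,1]^C$. Put
$$h(x)=\langle a,r(x)\rangle,\qquad V=\mathbb E\,h^2,\qquad F=\mathbb E\|f\|^2 .$$

**Lemma 10.** *Let $\theta,s>0$ and let $\xi$ be uniform on $\{\pm n^{-1/2}\}^n$. Define $\Theta'=(f',G',b)$ by*
$$f'=\sqrt{1+\theta^2}\,(f+sh\xi),\qquad g'_y=\frac{g_y+\theta a_y\Pi_y\xi}{\sqrt{1+\theta^2}} .$$
*Then $\Theta'$ is a model of dimension $n$, and*
$$\mathbb E_\xi\mathcal L_{1/n}(\Theta')-\mathcal L_{1/n}(\Theta)\le-\Big(1-\frac1n\Big)\theta sV+\frac3{2n}(\theta^2F+s^2V)+\Big(1+\frac1{2n}\Big)\theta^2s^2V.$$

*Proof.* Since $\Pi_y\xi\perp g_y$ and $\|\xi\|=1$, we have $\|g'_y\|\le1$. Fix $x$. The logits change by $D=D^{(1)}+D^{(2)}$, where
$$D^{(1)}_y=\langle w_y,\xi\rangle,\qquad w_y=\theta a_y\Pi_yf+sh\,g_y,\qquad D^{(2)}_y=\theta sh\,a_y\|\Pi_y\xi\|^2 .$$
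We have $\mathbb E_\xi D^{(1)}=0$ and $\mathbb E_\xi\|\Pi_y\xi\|^2=1-1/n$. Therefore
$$\mathbb E_\xi\langle r,D\rangle=(1-1/n)\,\theta sh^2 .$$

By convexity, $\psi(D)\le\frac12\psi(2D^{(1)})+\frac12\psi(2D^{(2)})$. The second term is at most $\theta^2s^2h^2$. For the first, orthogonality gives $\|w_y\|^2\le\theta^2\|f\|^2+s^2h^2$. Jensen's inequality and $\cosh t\le e^{t^2/2}$ then yield
$$\tfrac12\mathbb E_\xi\psi(2D^{(1)})\le\tfrac12\log\sum_yq_ye^{2\|w_y\|^2/n}\le\frac{\theta^2\|f\|^2+s^2h^2}{n}.$$

Finally, the expected change in the penalty is
$$\frac{(1+\theta^2)(F+s^2V)-F}{2n}=\frac{\theta^2F+s^2V+\theta^2s^2V}{2n}.$$
Integrate (1) over $x$ and add this change. ∎

**Lemma 11.** *Every model has $F\le2n(I+\Delta_{1/n})$. If $(f,b)$ minimizes $\mathcal L_{1/n}$ for the given $G$, then $F\le nI$.*

*Proof.* The cross-entropy is at least $H(Y\mid X)$, and its infimum over models with $f=0$ is $H(Y)$. This proves the first claim.

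For the second, take any $b'$ and set $\varphi(t)=\mathcal L_{1/n}((1-t)f,G,(1-t)b+tb')$. The function $\varphi(t)-t^2F/(2n)$ is convex and has nonnegative right derivative at zero. Hence
$$\varphi(1)\ge\varphi(0)+\frac F{2n}\ge H(Y\mid X)+\frac Fn .$$
The infimum of $\varphi(1)$ over $b'$ is $H(Y)$. ∎

*Proof of Theorem 5.* (a) Apply Lemma 10 with $\theta^2=2/n$ and $\theta s=1/4$. For $n\ge10$ the coefficient of $V$ is at most $-0.9/4+1.8/16=-9/80$. Thus
$$\mathbb E_\xi\mathcal L_{1/n}(\Theta')-\mathcal L_{1/n}(\Theta)\le\frac{3F}{n^2}-\frac9{80}V.\tag{3}$$
The left side is at least $-\Delta_{1/n}$. Lemma 11 gives
$$V\le\frac{80}9\Big(\frac{6I}n+1.6\,\Delta_{1/n}\Big)\le\frac{54I}n+15\Delta_{1/n}.$$

(b) Take $s=(n-1)\theta/3$. As $\theta\to0$, we have $\Theta'\to\Theta$ for each of the finitely many values of $\xi$. The left side in Lemma 10 is therefore nonnegative for small $\theta$. Dividing by $\theta^2$ and passing to the limit gives
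$$0\le\frac{3F}{2n}-\frac{(n-1)^2}{6n}V .$$
By convexity, $(f,b)$ is optimal for the given $G$, so $F\le nI$. Hence $V\le9nI/(n-1)^2\le12I/n$.

In both parts, maximize over $a$ and apply Proposition 2(a). ∎

*Proof of Proposition 4.* By (3) and Lemma 11, passing from one recorded model to the next refitted model changes the objective by at most $3I/n-\frac9{160}\mathcal E$ in conditional expectation. All these objective values lie in $[H(Y\mid X),H(Y)]$. Summing over $n$ rounds bounds the expected average of $\mathcal E$ by $\frac{160}9\cdot\frac{4I}n\le\frac{72I}n$. ∎

### A.3 Proof of Theorem 7

Let $X=(X_0,\dots,X_n)$ be uniform on $\{\pm1\}^{n+1}$. The labels are the vectors $y\in\{\pm1\}^n$ and two symbols $+,-$. For $\varepsilon\in\{0,\rho/4\}$, put
$$\eta_y(x)=\frac12\prod_{i=1}^n\frac{1+\rho x_iy_i}2,\qquad\eta_\pm(x)=\frac{1\pm\varepsilon x_0}4 .$$
A random sign with mean $t$ has KL divergence between $t^2/2$ and $t^2$ from a uniform sign. Hence $n\rho^2/4\le I\le n\rho^2$.

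Let $\alpha>0$ solve $2\alpha+\tanh\alpha=\rho$, so that $\alpha\ge\rho/3$, and put $\tau=\tanh\alpha$. Define $\Theta^*$ by
$$f^*(x)=\alpha\sqrt n\,(x_1,\dots,x_n),\qquad g^*_y=y/\sqrt n,\qquad g^*_\pm=0,$$
with $b^*_y=-\log2-n\log(2\cosh\alpha)$ and $b^*_\pm=-\log4$. Its probabilities $q^*$ are given by the formula for $\eta$ with $(\rho,\varepsilon)$ replaced by $(\tau,0)$. Its residual satisfies $\mathbb E\,r^*=0$ and $\mathbb E\langle r^*,z^*\rangle=n\alpha^2$. Its penalty is $n\alpha^2/2$.

Now take any model $\Theta$. Write $g_y=\sum_{S\subseteq[n]}\hat g(S)\prod_{i\in S}y_i$ and $v=g_+-g_-$. Then
$$Gr^*(x)=\sum_S\frac{\rho^{|S|}-\tau^{|S|}}2\,\hat g(S)\prod_{i\in S}x_i+\frac\varepsilon4x_0v .$$
For $j\ge1$ we have $0\le\rho^j-\tau^j\le j\rho^{j-1}(\rho-\tau)\le2\alpha$. Parseval's identity therefore gives $\mathbb E\|Gr^*\|^2\le\alpha^2+\varepsilon^2\|v\|^2/16$. Moreover,
$$\mathbb E\langle r^*,z\rangle=\mathbb E\langle f,Gr^*\rangle\le\frac{\mathbb E\|f\|^2}{2n}+\frac n2\,\mathbb E\|Gr^*\|^2 .$$
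Applying (1) at $\Theta^*$, we obtain
$$\mathcal L_{1/n}(\Theta)-\mathcal L_{1/n}(\Theta^*)\ge\mathbb E\,\mathrm{KL}(q^*\|q)-\frac{n\varepsilon^2\|v\|^2}{32}.\tag{4}$$

(a) Let $\varepsilon=\rho/4$ and $\delta=z_+-z_-=\langle f,v\rangle+b_+-b_-$. The chain rule gives $\mathrm{KL}(q^*\|q)\ge\frac12\log\cosh(\delta/2)$, which is at least $\delta^2/20$ when $|\delta|\le1$.

Since $\mathcal X$ is finite, all models sufficiently close to $\Theta^*$ have $|\delta|\le1$ everywhere and $\operatorname{Cov}(f)\succeq\frac12n\alpha^2\,\mathrm{Id}$. For these models the right side of (4) is at least
$$n\|v\|^2\Big(\frac{\alpha^2}{40}-\frac{\varepsilon^2}{32}\Big)\ge0 .$$
So $\Theta^*$ is a local minimum. Its prediction ignores $x_0$, so its accuracy is at most $1/4$. The Bayes accuracy is $(1+\varepsilon)/4$. The excess risk is thus at least $\rho/16\ge\frac1{16}\sqrt{I/n}$.

(b) Let $\varepsilon=0$. By (4), $\Theta^*$ is a global minimum and every global minimum has $q=q^*$. Taking $a_y=y_1$ and $a_\pm=0$ gives $\mathcal E\ge\alpha^2\ge I/(9n)$. ∎

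### A.4 Proof of Theorem 8

In the remaining lower bounds we regard $z_y$ and $q_y$ as functions of the output $u\in\mathbb R^n$. The first lemma shows that distinguishing two labels uses up a dimension.

**Lemma 12.** *Suppose a model predicts the label $+$ at $x$ and the label $-$ at $x'$. Then $\mathcal H=\{u:z_+(u)=z_-(u)\}$ is an affine hyperplane, and it meets the segment $[f(x),f(x')]$. At a point of intersection, every convex function is at most the larger of its two endpoint values.*

*Proof.* If $g_+=g_-$, then $z_+-z_-$ is constant and one of the two labels is never predicted. Hence $g_+\ne g_-$. The difference $z_+-z_-$ is nonnegative at $f(x)$ and nonpositive at $f(x')$, so it vanishes on the segment. The last claim is convexity. ∎

Fix $k\ge2$. Let $\mathcal P_R$ be the set of polynomials of degree less than $k$ whose $k$ coefficients all lie in $[R]$. We identify it with $[R]^k$.

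Call a dimension $m$ *sufficient* if the following holds for every integer $R\ge2$ and every $\theta>0$. There are points $u_Q\in\mathbb R^m$ for $Q\in\mathcal P_R$, and affine functions $h_{j,t}$ for $j\in[R]$ and $t\in\{Q(j):Q\in\mathcal P_R\}$, such that
$$|h_{j,t}(u_Q)|\le\theta\ \text{ if }t=Q(j),\qquad h_{j,t}(u_Q)\le-1\ \text{ otherwise}.\tag{5}$$

**Lemma 13.** *The least sufficient dimension lies in $[k,3k-1]$.*

*Proof.* The expression $-(t-Q(j))^2$ is affine in the $3k-1$ coefficients of $Q$ and $Q^2$. This gives the upper bound.

For the lower bound, choose $R\ge k$ and $Q_0$ so that $\mathcal P_R$ contains all the polynomials
$$Q_S(x)=Q_0(x)+\sum_{i\in S}\ \prod_{j\in[k]\setminus\{i\}}(x-j),\qquad S\subseteq[k].$$
For $i\in[k]$, we have $Q_S(i)=Q_0(i)$ exactly when $i\notin S$. Take $\theta=1/4$ in (5). The image of the affine map $u\mapsto(h_{i,Q_0(i)}(u)+\frac12)_{i\in[k]}$ then meets every open orthant of $\mathbb R^k$. No affine hyperplane does so, and hence $m\ge k$. ∎

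We use the multidimensional Szemerédi theorem (Furstenberg and Katznelson, 1978). It states that for every finite $\Gamma\subset\mathbb Z^k$ and $\delta>0$, and all large $M$, every $A\subseteq[M]^k$ of density at least $\delta$ contains a set $x+s\Gamma$ with $x\in\mathbb Z^k$ and integer $s\ge1$. The case $k=1$ is due to Szemerédi (1975).

In fact, for large $M$ there are at least $cM^{k+1}$ such pairs $(x,s)$, where $c=c(\Gamma,\delta)>0$. This follows from the averaging argument of Varnavides (1959). Choose $L$ for which the theorem holds in $[L]^k$ at density $\delta/4$. Consider the grids $x+s[L]^k$ with $x\in[M]^k$ and $1\le s\le\delta M/(2kL)$. The average density of $A$ on these grids is at least $\delta/2$, so at least a $\delta/4$ fraction of them contain a copy of $\Gamma$ inside $A$. Each copy arises from a bounded number of grids.

The next lemma shows that, in an insufficient dimension, even a crude fit to a tenth of the polynomials is impossible. Put $\mathcal T=\{(i,W(i)):i\in[N],\,W\in\mathcal P_M\}$.

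**Lemma 14.** *Suppose $m$ is not sufficient. There is $N$ such that the following holds for all large $M$. For any affine functions $(h_y)_{y\in\mathcal T}$ on $\mathbb R^m$, at most a tenth of the polynomials $W\in\mathcal P_M$ admit a point $u_W$ with*
$$\sum_{y\in\mathcal T}M^{h_y(u_W)}\le M^{0.1},\qquad\frac1N\sum_{i=1}^Nh_{i,W(i)}(u_W)\ge-0.5.\tag{6}$$

*Proof.* Fix $R$ and $\theta$ for which (5) is impossible. Suppose more than a tenth of the polynomials admit such a point. We construct a solution of (5).

*Step 1: equalize the values.* For each such $W$, all values $h_y(u_W)$ are at most $0.1$. By the second inequality in (6), at least $N/4$ of the values $h_{i,W(i)}(u_W)$ lie in $[-0.7,0.1]$. Cover this interval by $J=\lceil8/\theta\rceil$ intervals $[\beta,\beta+\theta/10]$ with $\beta\ge-0.7$. One of them contains the values for at least $N/(4J)$ indices $i$.

Choose $N$, by Szemerédi's theorem, so that any such set of indices contains a progression $i_j=i_0+\ell j$, $j\in[R]$, with $\ell\ge1$. There are at most $JN^2$ choices of interval and progression. Hence a set $A\subseteq\mathcal P_M$ of density at least $1/(10JN^2)$ shares one choice:
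$$h_{i_j,W(i_j)}(u_W)\in[\beta,\beta+\theta/10]\qquad(W\in A,\ j\in[R]).\tag{7}$$

*Step 2: find copies of $\mathcal P_R$.* For $Q\in\mathcal P_R$, define the integer polynomial $\tilde Q(x)=\ell^{k-1}Q((x-i_0)/\ell)$. It satisfies $\tilde Q(i_j)=\ell^{k-1}Q(j)$. By the counting statement above, there are at least $cM^{k+1}$ pairs $(W_0,s)$ such that
$$W_0+s\tilde Q\in A\qquad\text{for all }Q\in\mathcal P_R .$$
Only finitely many progressions are possible, so $c>0$ can be chosen independently of $M$ and of the functions $h_y$.

*Step 3: exclude false matches.* Call $y$ *high for $W$* if $h_y(u_W)>-0.8$. By (6), at most $M^{0.9}$ labels are high for each $W\in A$. Call a pair $(W_0,s)$ from Step 2 *bad* if there are $j,Q,Q'$ with $Q(j)\ne Q'(j)$ such that the label $(i_j,(W_0+s\tilde Q')(i_j))$ is high for $W=W_0+s\tilde Q$.

Given $j,Q,Q'$, the polynomial $W$ and the high label $(i_j,t)$ determine $s$, because
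$$t-W(i_j)=s\,\ell^{k-1}\big(Q'(j)-Q(j)\big).$$
They then determine $W_0$. So there are at most $R^{2k+1}M^{k+0.9}$ bad pairs, and for large $M$ some pair is not bad.

For that pair, define
$$u'_Q=u_{W_0+s\tilde Q},\qquad h'_{j,t}=10\big(h_{i_j,\,W_0(i_j)+s\ell^{k-1}t}-\beta\big).$$
If $t=Q(j)$, then (7) gives $h'_{j,t}(u'_Q)\in[0,\theta]$. Otherwise $h'_{j,t}(u'_Q)\le10(-0.8+0.7)=-1$. This solves (5), a contradiction. ∎

*Proof of Theorem 8.* Let $n$ be the least sufficient dimension, and take $N$ from Lemma 14 with $m=n-1$. Let $M$ be large and put $w=20/\log M$.

*The distribution.* The labels are $\mathcal T\cup\{+,-\}$. The feature $X=(W,\sigma)$ is uniform on $\mathcal P_M\times\{+,-\}$, and
$$\eta_\sigma=\frac{199}{200}(1-w),\qquad\eta_{-\sigma}=\frac{1-w}{200},\qquad\eta_{(i,W(i))}=\frac wN\quad(i\in[N]).$$
Once $w\le1/200$, we have $\eta_\sigma\ge0.99$ and $\eta_\pm\ge1/202$. Since $|\mathcal T|\le kN^kM$, we have $H(Y)\le20+\log2+o(1)\le21$.

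*The optimal loss.* Apply (5) in dimension $n$ with $R=\max\{M,N\}$. Use the logits
$$z_\pm=\log\frac{1-w}2,\qquad z_y=\log\frac wN+\frac{h_y(u_W)}{\sqrt\theta}\quad(y\in\mathcal T).$$
Letting $\theta\to0$ shows that, for large $M$,
$$\inf\mathcal L_0\le(1-w)\log\frac2{1-w}+w\log\frac Nw\le\frac34 .$$

*Near-minimizers.* Suppose $\Delta_0(\Theta)\le1/4$, so that $\mathcal L_0(\Theta)\le1$. Call $W$ *cheap* if the conditional cross-entropies at $(W,+)$ and $(W,-)$ sum to at most $10$. By Markov's inequality, at least $4/5$ of the polynomials are cheap. For a cheap $W$, both $f(W,+)$ and $f(W,-)$ satisfy
$$-\log q_+\le2020,\qquad-\frac1N\sum_i\log q_{(i,W(i))}\le\frac{10}w=\frac12\log M .$$
The left sides are convex in $u$. If the model predicts $\sigma$ at $(W,\sigma)$ for both signs, Lemma 12 gives a point $u_W\in\mathcal H$ satisfying the same inequalities.

The hyperplane $\mathcal H$ has dimension $n-1$ and does not depend on $W$. On it, put $h_y=(z_y-z_+)/\log M$. At $u_W$ we have
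$$\sum_{y\in\mathcal T}M^{h_y}\le\frac1{q_+}\le e^{2020}\le M^{0.1},\qquad h_y\ge\frac{\log q_y}{\log M}.$$
Thus (6) holds. By Lemma 14, this can happen for at most a tenth of all polynomials.

It follows that, for at least $7/10$ of the polynomials, the model misses the Bayes label at one of the two signs. Each miss has conditional excess risk at least $0.98$. The excess risk is therefore at least $\frac7{10}\cdot\frac12\cdot0.98>\frac13$. ∎

### A.5 Proof of Theorem 9

*Proof of (a).* Let $K_n$ be the infimum of $\mathcal L_0$ in dimension $n$. Given a model and a vector $a\in[-1,1]^C$, append the coordinate $a_y$ to $g_y$ and the coordinate $h=\langle a,r\rangle$ to $f$. Rescale to meet the norm constraint. By (1), the loss falls by at least $\frac12\mathbb E\,h^2$. Hence
$$\mathcal E\le2\Delta_0+2(K_n-K_{n+1}).$$
The differences $K_n-K_{n+1}$ are nonnegative and sum to at most $I$. At least half of the first $N$ are therefore at most $2I/N$. ∎

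For (b) we need a counting lemma. It combines the branching argument of Matoušek (1995) with the reversal of the objective used by Seidel (1995).

**Lemma 15.** *Let $h_1,\dots,h_N$ be affine functions on $\mathbb R^{2k-1}$, where $N=100k^2$. Call a $k$-set $S\subseteq[N]$ exposed if at some point $h_t>0$ for all $t\in S$ and $h_t<0$ for all $t\notin S$. At most $\frac1{20}\binom Nk$ sets are exposed.*

*Proof.* Choose a witness point for each exposed set. Add $2k$ affine functions that are negative at all witnesses and whose common nonpositive region is a simplex. Perturb all functions into general position, preserving these properties, and choose a generic linear function $\phi$.

For a set of indices $S$, let $B_S$ be the region where $h_t\ge0$ for $t\in S$ and $h_t\le0$ otherwise. For exposed $S$, let $v$ be the vertex that minimizes $\phi$ on the polytope $B_S$. Put $T=\{t\in S:h_t(v)=0\}$ and $j=|S\setminus T|$.

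Suppose $j\ge1$. The point $v$ remains the unique minimizer when the constraints in $S\setminus T$ are dropped. For $U\subsetneq S\setminus T$, consider minimizing $\phi$ subject to
$$h_t\ge0\ \ (t\in T),\qquad h_t\le0\ \ (t\notin T\cup U).$$
This program is infeasible or has value greater than $\phi(v)$. By Helly's theorem, some collection of at most $2k$ of its constraints is also infeasible or has the same value. Fix such a collection as a function of $(T,U)$. The point $v$ violates one of its members, which must be indexed by $S\setminus(T\cup U)$. Starting from $U=\emptyset$, we can therefore recover $S$ from $T$ by $j$ choices among at most $2k$ options each.

Suppose $j=0$. The functions vanishing at $v$ are indexed by $S$ and by a disjoint set $S'$ of size $k-1$. All others are negative at $v$. Optimality and genericity give
$$\phi=\phi(v)+\sum_{t\in S}c_th_t-\sum_{t\in S'}c_th_t,\qquad c_t>0 .$$
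Hence $v$ is the unique maximizer of $\phi$ on $B_{S'}$. So $S'$ determines $v$ and $S$.

Dividing the resulting count by $\binom Nk$ gives
$$\frac{\binom{N+2k}{k-1}+\sum_{j=1}^k\binom N{k-j}(2k)^j}{\binom Nk}\le\frac{e^{2/99}}{99}+\sum_{j\ge1}\Big(\frac2{99}\Big)^j<\frac1{20}.\qquad∎$$

*Proof of (b).* Write $n=2k$ and $M=C-2$. The labels are $[M]\cup\{+,-\}$. Let $X=(S,\sigma)$, where $S$ is a uniform $k$-subset of $[M]$ and $\sigma$ is an independent uniform sign. Put $\eta_\pm=(1\pm\sigma\varepsilon)/4$ and $\eta_t=1/n$ for $t\in S$. Any prediction other than $\sigma$ has conditional excess risk at least $\varepsilon/2$.

The logits $z_\pm=-\log4$ and $z_t=-\log n-B\prod_{s\in S}(t-s)^2$ are realizable in dimension $n$, since the leading term can be placed in the bias. As $B\to\infty$, the probabilities converge to those of $\eta$ with $\varepsilon$ replaced by zero. The optimal value of $\mathbb E\,\mathrm{KL}(\eta\|q)$ is therefore at most $\varepsilon^2/2$.

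Suppose $\Delta_0\le\varepsilon^2/2$. For at least half of the sets $S$, the KL divergences at $(S,+)$ and $(S,-)$ sum to at most $4\varepsilon^2$. Call such a set *good* if the model also predicts $\sigma$ at both points. We use the inequality
$$-\log q_y\le1-\log\eta_y+\mathrm{KL}(\eta\|q)/\eta_y,$$
which holds because each term of $\sum_y(\eta_y\log(\eta_y/q_y)-\eta_y+q_y)$ is nonnegative. With Lemma 12, it gives for each good $S$ a point $u_S\in\mathcal H$ at which
$$-\log q_+\le3,\qquad-\log q_t\le\tau:=1+\log n+4n\varepsilon^2\quad(t\in S).$$

On $\mathcal H$, put $h_t=z_t-z_++\tau+1$. Then $h_t(u_S)>0$ for $t\in S$. Any $t$ with $h_t(u_S)\ge0$ has $q_t(u_S)\ge e^{-\tau-4}$, so there are at most $e^5n\sqrt C$ such labels.

Extend $S$ to a uniformly random subset of $[M]$ of size $N=25n^2$. If $S$ is good, it is exposed within this subset with probability at least
$$1-\frac{25e^5n^3\sqrt C}{M-k}\ge\frac12 .$$
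By Lemma 15, a uniformly random $S$ is exposed with probability at most $1/20$. Hence at most a tenth of the sets are good. For at least $2/5$ of the sets, the model therefore misses the Bayes label at one of the two signs. Its excess risk is at least $\frac25\cdot\frac12\cdot\frac\varepsilon2=\frac\varepsilon{10}$. ∎
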